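# Time-Spaced Samples Are Exponentially Weaker for Learning Ising Models from Dynamics, Even When Adaptively Timed

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much of a Glauber trajectory must be observed to learn an Ising model. Gaitonde, Moitra, and Mossel showed that failed update attempts can be discarded. They also considered keeping only well-spaced snapshots, and predicted that this would be quantitatively suboptimal.

In this work, we prove that the loss is exponential, for every estimator and every rule for timing the snapshots, including randomized and adaptive rules. At any width $\lambda>1$, estimating one coupling to accuracy $\varepsilon$ from snapshots at least $\Delta$ apart requires observation time $\exp(\Omega(\min\{\varepsilon^{-1/2},\Delta^{1/3},\log n\}))$. At suitable polylogarithmic spacing and accuracy this is $n^{\Omega(1)}$, although polylogarithmic time suffices from the flips, as do polylogarithmically many independent samples. In this regime time $\widetilde O(n)$ is enough, and the threshold $\lambda=1$ is sharp.

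## 1 Introduction

An Ising model on $\{-1,1\}^n$ is specified by a symmetric matrix $A$ with zero diagonal and a vector $h$:
$$\pi(x)\propto\exp\left(\tfrac12x^TAx+h^Tx\right).$$
Its *width* is $\max_i(\sum_k|A_{ik}|+|h_i|)$. Under the *Glauber dynamics* $(X^t)_{t\ge0}$, each site is resampled at rate one from its conditional law given the other sites.

At bounded width, $\mathsf{poly}(1/\varepsilon)\log n$ independent samples determine every entry of $A$ to within $\varepsilon$, whatever the degrees [KM17, WSD19]. A trajectory of comparable length also suffices, from any initial configuration, if every update attempt is recorded [GM24]. Gaitonde, Moitra, and Mossel [GMM25] argued that attempts are rarely observable, and learned bounded-degree models from the flips alone.

How much further can the observations be thinned? Recording flips requires continuous monitoring, whereas a survey or an imaging experiment produces occasional snapshots. It is tempting to treat well-spaced snapshots as independent samples from a metastable state, since such samples suffice for learning [JLMV24]. This route is discussed in [GMM25, Section 1.2] and judged "likely quantitatively suboptimal." The same section asks whether degree-free guarantees survive the loss of the update attempts.

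In this work, we confirm the prediction information-theoretically. Degree-free guarantees survive the passage to flips, but they do not survive the passage to spaced snapshots. This remains true when the learner knows the update rule, sees every site, and chooses the observation times.

### 1.1 Main Results

A **$\Delta$-spaced algorithm with horizon $T$** observes $X^{t_0},X^{t_1},\ldots$, where $t_0=0$ and $t_k+\Delta\le t_{k+1}\le T$. It may choose each time using its earlier observations and private randomness. Its computation is unrestricted.

**Theorem 1.1.** *For every $\lambda>1$ there is $c>0$ such that the following holds whenever*
$$R:=\min\{\varepsilon^{-1/2},\ \Delta^{1/3},\ \log n\}\ge1/c.$$
*Suppose that a $\Delta$-spaced algorithm estimates $A_{12}$ to within $\varepsilon$ with probability at least $2/3$, for every $n$-site model of width at most $\lambda$ and every initial configuration. Then its horizon satisfies $T\ge\exp(cR)$.*

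For instance, $\varepsilon=\log^{-2}n$ and $\Delta=\log^3n$ force $T\ge n^c$. The bound also holds for algorithms that need only succeed from the all-ones configuration, because a learner who sees $X^0$ can change the sign convention at each site.

The following upper bounds, proved by standard methods in Appendix A, put this in context.

**Proposition 1.2.** *Fix $\lambda$. From any initial configuration, all entries of $A$ can be estimated to within $\varepsilon$, with probability at least $0.9$:*

1. *from the flips, with $T=O(\varepsilon^{-8}\log n)$;*
2. *by a $\Delta$-spaced algorithm, for any $\Delta\ge1$, with $T=O(\varepsilon^{-4}\Delta n)$.*

So in the example above, the optimal horizon is polylogarithmic from flips and $n^{\Theta(1)}$ from snapshots. For $\lambda<1$, Dobrushin's condition gives mixing time $O(\log n)$, and [KM17] then gives a polylogarithmic horizon from snapshots. The threshold on the width is therefore sharp.

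Our hard models have large degree. For models of degree at most $d<n$, the proof gives Theorem 1.1 with $\log d$ in place of $\log n$. It does not rule out a horizon of $\mathsf{poly}(d,\Delta,1/\varepsilon)\log n$. We also leave open the best exponents and the case of constant $\varepsilon$.

### 1.2 Other Related Work

**Learning from Dynamics.** This subject began with Bresler, Gamarnik, and Shah [BGS18]. Their lower bound on the observation time, and the recent one for Gaussian models in [SWMM26], apply to the full trajectory and are logarithmic in $n$. Liu et al. [LMR+24] show that reversible chains become locally stationary in polynomial time without mixing. Theorem 1.1 shows that no use of spaced samples can avoid a polynomial wait.

**Limited Time Resolution.** Ivashkov et al. [IRG+26] prove a lower bound on the time resolution needed to learn Lindbladians. Aznagulov [Azn26] shows that detecting irreversibility of a finite chain costs exponentially many snapshots in the minimum gap, even with adaptive timing. Those results concern the generator itself. Our target is a parameter of the stationary law of a reversible chain, which any equilibrated snapshots would reveal.

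**Techniques.** Šíma and Orponen [ŠO03] used graded interaction strengths to simulate directed computation in symmetric networks. Solving backward from a prescribed output with Gevrey functions comes from motion planning [LMR00]. Iterating with a small loss of regularity at each step follows Neishtadt [Nei84]. We also use linear noise approximations in the style of Kurtz [Kur78], and shift-smoothness to obtain total variation bounds as in [RR15].

## 2 Technical Overview

This section is informal and is not used in the proofs.

### 2.1 Prior Work and Challenges

The usual lower bounds perturb a few parameters. That approach fails against randomly timed snapshots. Suppose two models have generators $\mathcal L,\mathcal L'$ and local fields $\ell_i,\ell_i'$, and their Hamiltonians differ by a bounded function $f$. Then
$$(\mathcal L-\mathcal L')f=\sum_i(\tanh\ell_i-\tanh\ell_i')(\ell_i-\ell_i')\ge0.$$
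The time average of $\mathcal Lf$ is nearly zero in the first model, and that of $\mathcal L'f$ is nearly zero in the second. Random snapshots estimate both averages, and so they separate the models. Our two hypotheses will instead differ throughout a large network.

### 2.2 One Curve at Two Speeds

Drive two coupled spins with slowly rotating external fields. The motion lowers their apparent coupling by an amount proportional to the squared speed. Hence a coupling $J_1$ driven at speed $v$, and a coupling $J_2=J_1+\Theta(v^2)$ driven at speed $2v$, can trace the same curve of distributions. We add hidden random kicks to the phase of the rotation. Each spaced snapshot then sees a fresh uniform point of the curve, which says nothing about the speed.

### 2.3 Hiding the Drive

The fields must come from other spins, all of which are observed. We produce them in three steps.

**Timers.** Curie–Weiss blocks at the edge of metastability switch at predictable times. Hidden weights on these blocks can generate any sufficiently weak, slow signal. The timers themselves behave the same way under both hypotheses.

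**Amplification.** A chain of $D$ blocks amplifies the signal by $e^{\Omega(D)}$. But the input a block needs depends on the speed, so the next block upstream would reveal it. We therefore give each block two upstream blocks, one for each speed, and wire it to only one. This yields a binary tree whose mean magnetizations are the same functions of time and phase under both hypotheses. Each level costs a derivative, which forces $v\asymp1/D$ and explains the bound $\exp(\varepsilon^{-1/2})$.

**Masking.** Thermal fluctuations are correlated along the wires that are actually present. We cover them with larger hidden Gaussian noise, injected at the leaves, whose covariance over the whole tree is nonsingular and the same under both wirings.

## 3 Preliminaries

**Notation.** Fix $\lambda>1$. Choose $W\in(1,\lambda)$, then $\alpha\in(1/W,1)$, and then $\rho>0$, the reciprocal of an integer, such that
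$$W(1+\rho)<\lambda,\qquad16W^2\rho\le1,\qquad1/W+\rho/\alpha<\alpha.\tag{1}$$
We use two further small constants $\sigma,\theta>0$, depending only on $\lambda$. For a large integer $D$, set
$$N=C_0D,\qquad M=2^N,\qquad T=\alpha^{-D/2},$$
where the large integer $C_0$ is chosen last. We write $x\lesssim y$ if $x\le e^{CD}y$ for all large $D$, with $C$ depending on $\lambda$ but **not on $C_0$**. Thus $T\lesssim1$ and $\mathsf{poly}(N)\lesssim1$. Throughout, $j\in\{1,2\}$ indexes the hypothesis.

### 3.1 Glauber Dynamics

Let $\ell_i(x)=h_i+\sum_kA_{ik}x_k$. Give each site a rate-one Poisson clock whose rings carry independent marks, uniform on $[-1,1]$. At a ring, the site becomes $+1$ if the mark is below $\tanh\ell_i$, and $-1$ otherwise. This definition also allows time-dependent parameters.

The magnetization $\widehat m$ of a set of $k$ sites, meaning their average spin, satisfies
$$\widehat m(t)=\widehat m(t_0)+\int_{t_0}^t(p-\widehat m)\,ds+\mathcal M(t),\qquad\mathbb E\sup_{[t_0,t]}\mathcal M^2\le\frac{16(t-t_0)}k.\tag{2}$$
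Here $p$ is the average of $\tanh\ell_i$ over the set, and $\mathcal M$ is a martingale.

**Fact 3.1.** *Let $Y,Y'$ be jump processes with bounded rates and the same initial law. Suppose $Y'$ is Markov, with rate $r_k'(t,y)$ for jumps of type $k$, and $Y$ has intensities $r_k(t)$ in some filtration. Then their path laws satisfy*
$$2\,\mathrm{TV}^2\le\mathrm{KL}(Y\|Y')\le\mathbb E\int\sum_k\frac{(r_k(t)-r_k'(t,Y^t))^2}{r_k'(t,Y^t)}\,dt.$$
*The same holds if both processes, and the integral, are stopped on leaving a given set.*

This follows from the likelihood formula for point processes [Bré81, Chapter VI], the bound $r\log(r/r')-r+r'\le(r-r')^2/r'$, and the inequalities of Jensen and Pinsker. For two Glauber dynamics, the second of width at most $\lambda$, the integrand is $O(\sum_i(\ell_i-\ell_i')^2)$.

### 3.2 Random Phases and Slowly Varying Functions

Let $\Theta$ be the distribution function of $\frac6{\pi^2}\sum_{k\ge1}U_k/k^2$, with the $U_k$ independent and uniform on $[0,1]$. It equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Differentiating the first factors of the convolution gives $|\Theta^{(p)}|\le C^p\,p!^2$.

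For a length $L$ and a speed $v$ chosen below, call $[qL,(q+1)L)$ *epoch $q$*. Draw independent *kicks* $\xi_0,\xi_1,\ldots$, uniform on $[0,2\pi]$, and define
$$\chi(t)=\sum_{q\ge0}\xi_q\Theta(t/L-q),\qquad\phi_j(t)=jvt+\chi(t).$$
On functions $f(t,\phi)$ that are $2\pi$-periodic in $\phi$, put
$$V_0=\partial_t+\dot\chi\,\partial_\phi,\qquad V_j=V_0+jv\,\partial_\phi.$$
Thus $V_j$ differentiates along the curve $(t,\phi_j(t))$.

Call $f$ **local** if it is built from $\dot\chi$ and nonrandom functions by finitely many derivatives, smooth pointwise operations, and convolutions in $\phi$. For $t$ in epoch $q$, a local $f(t,\cdot)$ depends on the kicks only through $\xi_q$.

For a small absolute constant $\varrho>0$, define
$$\|f\|_k=\sum_{p,p'\ge0}\frac{(\varrho e^{-k/N})^{p+p'}}{p!^2\,p'!}\sup\left|(L\partial_t)^p\partial_\phi^{p'}f\right|.$$
For vectors, we sum the norms of the entries. These norms decrease in $k$ and are submultiplicative by Leibniz's rule. Consequently, a convergent power series acts as a Lipschitz map on arguments of small norm. The functions $\cos\phi$, $\sin\phi$, $L\dot\chi$, and all translates of $\Theta(t/L)$ have norm $O(1)$.

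**Lemma 3.2.** *Given $\theta$, one can choose $v\asymp1/N$ and $L\asymp N^3$ so that, for $0\le k<5N$ and all values of the kicks,*
$$\|V_0f\|_{k+1}\le\theta v\|f\|_k,\qquad\|V_jf\|_{k+1}\le\theta\|f\|_k.$$

*Proof.* Since $pe^{-p/N}\le N$ and $p^2e^{-p/N}\le N^2$, termwise comparison gives
$$\|\partial_\phi f\|_{k+1}\le CN\|f\|_k,\qquad\|V_0f\|_{k+1}\le CN^2L^{-1}\|f\|_k.$$
Take $v=\theta/(4CN)$ and $L=CN^2/(\theta v)$. ∎

We fix these values of $v$ and $L$.

## 4 Generating Weak Fields

In this section, we show that an autonomous Ising system can supply a prescribed weak field.

For $\beta>1$, let $m_-=-\sqrt{1-1/\beta}$ and $h_*=\operatorname{artanh}m_--\beta m_-$. Fix $\beta$ close enough to $1$ that $\beta+|h_*|<\lambda$. The function
$$b(m)=\tanh(\beta m+h_*)-m$$
has $b(m_-)=b'(m_-)=0<b''(m_-)$. It is convex and then concave, so it is positive and unimodal between $m_-$ and a simple zero $m_+<1$.

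Fix a solution of $\dot\Gamma=b(\Gamma)$ that increases from $m_-$ to $m_+$. Then $\dot\Gamma$ is unimodal, is of order $t^{-2}$ as $t\to-\infty$, and decays exponentially as $t\to\infty$.

A **timer with delay $s$** consists of $n_0$ spins with pairwise couplings $\beta/n_0$ and field $h_*$. It starts with magnetization within $2/n_0$ of $\Gamma(-s)$.

**Lemma 4.1.** *If $H\ge1$ and $|s|\le H$, an isolated timer satisfies*
$$\mathbb E\sup_{0\le t\le H}|\widehat m(t)-\Gamma(t-s)|^2\le CH^{13}/n_0.$$

*Proof.* In the notation of (2), let $\iota=\sup_{[0,H]}|\mathcal M|+1/n_0$ and $y=\widehat m-\mathcal M-\Gamma(\cdot-s)$. Then $|y(0)|\le2\iota$ and
$$\dot y=b'(\Gamma(t-s))\,y+O(y^2+\iota).$$
The linear equation propagates from time $t'$ to time $t\ge t'$ with factor $\dot\Gamma(t-s)/\dot\Gamma(t'-s)$. This is $O(H^2)$, by unimodality and $t'-s\ge-H$. Hence $|y(t)|\le CH^3(\iota+\sup_{[0,t]}y^2)$.

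If $\iota\le cH^{-6}$, continuity gives $\sup|y|=O(H^3\iota)$. Otherwise, use $|\widehat m-\Gamma|\le2$. In either case $|\widehat m-\Gamma(\cdot-s)|=O(H^6\iota)$, and $\mathbb E\iota^2=O(H/n_0)$ by (2). ∎

**Lemma 4.2.** *There is $\omega=\omega(\lambda)\in(0,1)$ with the following property. Let $H\ge1$ be an integer, and let $f$ be smooth and supported in $[-H/2,H/2]$. Then there are weights $w_s$, indexed by $s\in H^{-1}\mathbb Z\cap[-H,H]$, with $\sum_s|w_s|\le C\|f'\|_{L^1}$ and*
$$\sup_t\Big|f(t)-\sum_sw_s\Gamma(t-s)\Big|\le C\omega^{-N}\|f^{(N)}\|_{L^1}+CH^{-1/2}\|f'\|_{L^1}.$$

*Proof.* Let $\mathscr F$ denote the Fourier transform. Since $(1+|t|)\dot\Gamma\in L^2$, the function $\mathscr F\dot\Gamma$ has a square-integrable derivative. It is continuous and nonzero at the origin.

Choose a smooth, even cutoff $0\le\varsigma\le1$, equal to $1$ on some $[-\omega,\omega]$ and compactly supported where $\mathscr F\dot\Gamma\ne0$. Define a real function $G$ by $\mathscr FG=\varsigma/\mathscr F\dot\Gamma$. Then $(1+|t|)G\in L^2$. By Cauchy–Schwarz, $G\in L^1$ and $\int_{|t|>H/2}|G|=O(H^{-1/2})$.

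Set $w=G*f'$. Then $w*\Gamma=G*\dot\Gamma*f$ has transform $\varsigma\,\mathscr Ff$, so
$$|f-w*\Gamma|\le\int_{|u|>\omega}|\mathscr Ff(u)|\,du\le C\omega^{-N}\|f^{(N)}\|_{L^1}.$$
Discard the part of $w$ outside $[-H,H]$, and move the remaining mass to the nearest grid points. As $\Gamma$ is bounded and Lipschitz, this costs $O(H^{-1/2}\|f'\|_{L^1})$. ∎

From now on we require $\theta\le\omega/6$.

## 5 Two Couplings with the Same Snapshots

In this section, we find fields that carry two differently coupled pairs of spins through the same distributions. Let $\tau=\tanh\frac12$. For $z\in\mathbb R^2$ and $K\in\mathbb R$, define
$$\mu_{z,K}(x_1,x_2)\propto\exp(\langle Pz,x\rangle+Kx_1x_2),\qquad P=\begin{pmatrix}1&-\tau\\-\tau&1\end{pmatrix}.$$
We first compute the parameters needed to follow a given path of such laws.

**Lemma 5.1.** *There are functions $\mathcal U_1,\mathcal U_2,\mathcal J$ of $(z,K,\dot z,\dot K)$, analytic near the base point $(0,\frac12,0,0)$, with the following property. Along any path near this point, $\mu_{z(t),K(t)}$ solves the forward equation of the Glauber dynamics with fields $\mathcal U_1,\mathcal U_2$ and coupling $\mathcal J$. The $\mathcal U_i$ vanish at the base point, and*
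$$\mathcal J=K+\mathcal A\,\dot K+\dot z^T\mathcal Q\,\dot z,\tag{3}$$
*where $\mathcal A,\mathcal Q$ are analytic and $\mathcal Q=\frac\tau2I$ at the base point.*

*Proof.* Write the fields as $(Pz)_i+\delta_i$ and the coupling as $K+\kappa$. With $\bar i=3-i$, put $s_i=\tanh((Pz)_i+Kx_{\bar i})$ and $d_i=\delta_i+\kappa x_{\bar i}$. The forward equation is
$$\partial_t\log\mu(x)=\sum_i\left(\frac{1+x_i\tanh((Pz)_i+Kx_{\bar i}+d_i)}{1+x_is_i}-1\right)=\sum_i(x_i-s_i)\frac{\tanh d_i}{1+s_i\tanh d_i}.$$
Both sides have $\mu$-mean zero, so it suffices to match the coefficients of $x_1$, $x_2$ and $x_1x_2$. This expresses $(\dot z,\dot K)$ analytically in terms of $(z,K,\delta,\kappa)$, and the expression vanishes when $(\delta,\kappa)=0$.

The last fraction is $d_i-s_id_i^2+O(|d_i|^3)$. Both it and $s_i$ depend on $x$ only through $x_{\bar i}$. Writing $r=|(\delta,\kappa)|$, we obtain $\dot K=2\kappa+O(r^2)$ for all nearby $(z,K)$. At $(z,K)=(0,\frac12)$ we have $s_i=\tau x_{\bar i}$, and so
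$$\dot z=\delta+O(r^2),\qquad\dot K=2\kappa-\tau(|\delta|^2+2\kappa^2)+O(r^3).$$
The analytic implicit function theorem now solves for $(\delta,\kappa)$. On $\dot K=0$, the solution has $\kappa=O(|\dot z|^2)$ for all nearby $(z,K)$, and $\kappa=\frac\tau2|\dot z|^2+O(|\dot z|^3)$ at $(0,\frac12)$. This gives (3). ∎

The coupling of an Ising model cannot vary in time. We must therefore make $\mathcal J$ essentially constant at both speeds. Define
$$J_j=\tfrac12+\tfrac\tau2(j\sigma v)^2.\tag{4}$$

**Proposition 5.2.** *For all sufficiently small $\sigma,\theta$, there are local functions $z(t,\phi)$ and $K(t,\phi)$ such that, for both values of $j$,*
$$u_{i,j}:=\mathcal U_i(z,K,V_jz,V_jK),\qquad\widetilde J_j:=\mathcal J(z,K,V_jz,V_jK)$$
*satisfy $\|u_{i,j}\|_{2N}\le C\sigma$ and $|\widetilde J_j-J_j|\le1/M$. The constant $C$ is absolute.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Our unknowns are real functions $w,y$. Let $\bar w$ be the mean of $w$ over $\phi$, and let $\vartheta$ be the mean-zero antiderivative of $w-\bar w$ in $\phi$. Both are convolutions of $w$ with bounded kernels, so both have norm $O(\|w\|_k)$. Set
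$$z=\sigma e^{\mathrm i\phi}(1+\bar w+\mathrm i\vartheta),\qquad K=\tfrac12+(\sigma v)^2y.$$
Differentiating,
$$Z_j:=\frac{V_jz}{\sigma v}=\mathrm ij\,e^{\mathrm i\phi}(1+w+\mathrm i\vartheta)+v^{-1}V_0(z/\sigma).\tag{5}$$
By (3),
$$\frac{\widetilde J_j-J_j}{(\sigma v)^2}=y+\tau j^2w+R_j(w,y),\tag{6}$$
where
$$R_j=\mathcal A\,V_jy+Z_j^T(\mathcal Q-\tfrac\tau2I)Z_j+\tfrac\tau2\left(|Z_j|^2-j^2-2j^2w\right).$$

Consider the ball $\|(w,y)\|_k\le r\le1$, with $k\le N$, and measure outputs in $\|\cdot\|_{k+1}$. Lemma 3.2 gives the following bounds.

- The term $V_jy$ and the last term of (5) have norm and Lipschitz constant $O(\theta)$.
- The arguments of $\mathcal A$ and $\mathcal Q$ differ from the base point by terms with norm and Lipschitz constant $O(\sigma)$.
- The first term of (5) has squared modulus $j^2(1+2w+w^2+\vartheta^2)$.

Thus $R_j$ has norm $O(r^2+\sigma+\theta)$ and Lipschitz constant $O(r+\sigma+\theta)$.

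Define $\Phi(w,y)=(w',y')$ by the nonsingular linear system $y'+\tau j^2w'=-R_j(w,y)$ for $j=1,2$. Fix a small absolute $r$, and take $\sigma,\theta\le r^2$. Then $\Phi$ maps the $r$-ball of $\|\cdot\|_k$ into the $r$-ball of $\|\cdot\|_{k+1}$, with Lipschitz constant at most $\frac12$. By induction,
$$\|\Phi^{k+1}(0)-\Phi^k(0)\|_{k+1}\le r2^{-k}.$$
Take $(w,y)=\Phi^N(0)$, which is local. The right side of (6) is then $O(r2^{-N})$, which proves the bound on $\widetilde J_j$. The bound on $u_{i,j}$ holds because $\mathcal U_i$ vanishes at the base point. ∎

## 6 The Amplifier

In this section, we build a network that produces the fields $u_{i,j}$ from weak inputs.

### 6.1 Signals

Consider a binary forest with four roots, labeled $(i,j)\in\{1,2\}^2$. A node $a$ has depth $|a|$ and children $a1,a2$. Nodes of depth at most $D$ are **blocks**, and nodes of depth $D+1$ are **inputs**.

Write $a/j$ for the parent of $a$ when $a$ is a $j$th child. Terms indexed by a node that does not exist are omitted. For a vector $y$ on the nodes and a block $a$, define
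$$(W_jy)_a=Wy_{aj}+\rho Wy_{a/j}.$$
Let $W_j^\circ$ be the restriction of $W_j$ to vectors that vanish on the inputs.

**Lemma 6.1.** *There are local functions $m_a$, with $m_{(i,j)}=4u_{i,j}$ and $\|m_a\|_{3N}\le\alpha^{|a|}/8$, such that for every block $a$ and both values of $j$,*
$$V_jm_a=-m_a+\tanh((W_jm)_a).\tag{7}$$

*Proof.* Solve (7) for the child:
$$m_{aj}=W^{-1}\operatorname{artanh}(m_a+V_jm_a)-\rho\,m_{a/j}.$$
Let $\sigma'=O(\sigma)$ bound the norms at the roots. We claim that $\|m_a\|_{2N+|a|}\le\sigma'\alpha^{|a|}$. Inductively, the norm of $m_{aj}$ is at most
$$W^{-1}\operatorname{artanh}\big((1+\theta)\sigma'\alpha^{|a|}\big)+\rho\sigma'\alpha^{|a|-1}.$$
By the last inequality of (1), this is at most $\sigma'\alpha^{|a|+1}$ once $\sigma$ and $\theta$ are small. We also take $\sigma'\le1/8$. ∎

The constants $\sigma$ and $\theta$ are now fixed.

### 6.2 Masking Noise

Let $C_j$ be the diagonal matrix on the blocks with entries $1-(m_a+V_jm_a)^2$. These are the derivatives of $\tanh$ at the arguments in (7). They and their reciprocals have $\|\cdot\|_{3N}$-norm at most $2$. Define an antisymmetric matrix on all nodes by
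$$(S_jy)_a=\theta(y_{aj}-y_{a/j}).$$

Given $\psi(t)$ of norm $O(1)$, define a local matrix function $B=B[\psi]$ row by row. At a root, set $B_a=\psi e_a^T$, where $e_a$ is the coordinate vector. For each block $a$ and each $j$, determine $B_{aj}$ from
$$V_jB_a+B_aS_j=-B_a+(C_jW_jB)_a.\tag{8}$$

**Lemma 6.2.** *Row $B_a$ is supported on nodes of depth at most $|a|$, and $\|B_a\|_{4N}\lesssim1$. The restriction of $B[1]$ to the blocks is invertible at every $(t,\phi)$, and its inverse has operator norm $\lesssim1$.*

*Proof.* Each step of (8) extends the support by at most one level, uses one norm index, and multiplies the largest row norm by at most a constant. This proves the first assertion.

For $\psi=1$, we construct rows $F_a$, supported on depth at most $|a|$, with $F_aB=e_a^T$. At the roots take $F_a=e_a^T$. If $|a|<D$, applying $V_j$ to $F_aB=e_a^T$ and using (8) gives
$$(V_jF_a-F_a+F_aC_jW_j)B=e_a^TS_j=\theta(e_{aj}-e_{a/j})^T.$$
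So we may take
$$F_{aj}=F_{a/j}+\theta^{-1}(V_jF_a-F_a+F_aC_jW_j).$$
Again each level costs one index and a constant factor. Hence $\|F_a\|_{5N}\lesssim1$, and there are $O(2^D)$ rows. ∎

Let $\psi_q(t)=\Theta(t/L-q+1)-\Theta(t/L-q-1)$. It is supported on epochs $q-1,q,q+1$, and it agrees with $1$ to all orders on epoch $q$. Draw independent standard Gaussian vectors $g_q$ on the nodes, for $0\le q\le T/L$. Under hypothesis $j$, set
$$\eta(t)=M^{-2/5}\sum_qB[\psi_q](t,\phi_j(t))\,e^{tS_j}g_q.\tag{9}$$

From now on, functions of $(t,\phi)$ are evaluated at $(t,\phi_j(t))$, and $|\cdot|$ denotes the maximum norm on vectors indexed by nodes. By (8), on the blocks,
$$\dot\eta=-\eta+C_jW_j\eta.\tag{10}$$
Since $e^{tS_j}$ is orthogonal, Lemma 6.2 also gives $\mathbb E\sup_t|\eta|^2\lesssim M^{-4/5}$.

### 6.3 The Driven System

Given the hidden variables $(\xi,g)$, the **driven system** for hypothesis $j$ has two independent parts.

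- **The pair.** Sites $1,2$ have fields $u_{1,j},u_{2,j}$ and coupling $\widetilde J_j$.
- **The blocks.** Block $a$ contains $n_a=M\rho^{-|a|}$ spins. If $|a|<D$, each is coupled to each spin of block $aj$ with strength $W/n_{aj}$. If $|a|=D$, each has external field $f_a(t)=W(m_{aj}+\eta_{aj})$.

Let $\widehat m_a$ be the magnetization of block $a$, and put $\widehat m=m+\eta$ on the inputs. Every spin of block $a$ then has local field $(W_j\widehat m)_a$.

Under the **ideal law** at time $t$, the pair has law $\mu_{z,K}$, and the block spins are independent with means $m_a$. We start from the ideal law at time $0$. This does not depend on $j$, because $\phi_j(0)=0$.

## 7 Snapshots of the Driven System

In this section, we show that the conditional law of each spaced snapshot is almost independent of $j$.

### 7.1 Stability and Linearization

**Lemma 7.1.** *Let $C(s)$ be diagonal with entries in $[0,1]$. If a vector on the blocks satisfies*
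$$y(t)=y_0+f(t)+\int_{t_0}^t(-y+CW_j^\circ y)\,ds,$$
*then $|y(t)|\lesssim e^{-(t-t_0)/2}|y_0|+\sup_{[t_0,t]}|f|$.*

*Moreover, two copies of the driven system with the same $(\xi,g)$, started anywhere, can be coupled to agree after time $L$ except with probability $\lesssim1/M$.*

*Proof.* Let $|y|_*=\max_a(4W)^{|a|}|y_a|$. By (1),
$$|W_j^\circ y|_*\le(\tfrac14+4W^2\rho)|y|_*\le\tfrac12|y|_*.$$
Thus $\frac d{dt}|y-f|_*\le-\frac12|y-f|_*+\frac32|f|_*$ almost everywhere, which gives the first claim.

For the second, use the same clocks and marks in both copies. The expected fractions $d_a$ of disagreeing spins satisfy $\dot d\le-d+W_j^\circ d$. So the expected number of disagreements in the blocks after time $L$ is $\lesssim Me^{-L/2}$. For the pair it is at most $2e^{-L/4}$, since $|\widetilde J_j|\le3/4$. Finally, recall that $L\asymp N^3$. ∎

In the next three lemmas, we fix the kicks and average over $g$ and the dynamics. All bounds are uniform in the kicks.

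**Lemma 7.2.** *Let $[t_0,t]\subseteq[0,T]$, and start from the ideal law at $t_0$. Then*
$$\mathbb E\sup_{[t_0,t]}|\widehat m-m|^2\lesssim M^{-4/5}.\tag{11}$$
*If $t-t_0=L$, then at time $t$ we can write $\widehat m=m+\eta+\zeta+r$ on the blocks, where $\zeta$ is independent of $g$ and*
$$\mathbb E|\zeta|\lesssim M^{-1/2},\qquad\mathbb E|r|\lesssim M^{-7/10}.$$

*Proof.* Let $x=\widehat m-m$, and subtract (7) from (2). By the mean value theorem, $x$ satisfies an equation as in Lemma 7.1. Its forcing is the martingale $\mathcal M$ plus an integral bounded by $WT\sup|\eta|$. The initial value on the blocks has second moment $\lesssim1/M$. This proves (11).

Now run a comparison system with the same initial spins, clocks and marks, but with the deterministic local fields $(W_jm)_a$. Its martingale $\mathcal M^*$ in (2) is independent of $g$. Define $\zeta$ on the blocks by
$$\zeta(s)=x(t_0)+\mathcal M^*(s)+\int_{t_0}^s(-\zeta+C_jW_j^\circ\zeta).$$
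It is independent of $g$, and Lemma 7.1 gives $\mathbb E|\zeta|\lesssim M^{-1/2}$.

An update leaves the two systems in disagreement at the updated site with probability $O(|x|)$. By (11), the expected number of such updates is $\lesssim M^{3/5}$. The martingale $\mathcal M-\mathcal M^*$ jumps only at one of these updates or at the next update of the same site, and its jumps are at most $4/M$. Doob's inequality gives
$$\mathbb E\sup|\mathcal M-\mathcal M^*|^2\lesssim M^{-7/5}.$$

By Taylor's theorem and (10), the remainder $r=x-\eta-\zeta$ satisfies
$$r(s)=-\eta(t_0)+(\mathcal M-\mathcal M^*)(s)+\int_{t_0}^s\left(-r+C_jW_j^\circ r+O(|x|^2)\right).$$
Lemma 7.1 and (11) now give $\mathbb E|r(t)|\lesssim e^{-L/2}+M^{-7/10}+M^{-4/5}$. ∎

### 7.2 Total Variation Bounds

The remainder is small, but it depends on $g$ and could still leak information through the low-order digits of the magnetizations. The next lemma rules this out. Let $Y_a=n_a(1+\widehat m_a)/2$ count the positive spins in block $a$. We continue to start from the ideal law at time $t-L$.

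**Lemma 7.3.** *For every block $a$, $\mathrm{TV}(Y^t,Y^t+e_a)\lesssim M^{-1/2}$.*

*Proof.* Given $g$, the counts form a Markov chain. With $p_b=\tanh((W_j\widehat m)_b)$, coordinate $b$ rises at rate $(n_b-Y_b)(1+p_b)/2$ and falls at rate $Y_b(1-p_b)/2$. Changing $Y_a$ by one changes each rate by $O(1)$, since adjacent blocks have comparable sizes.

Obtain $\widetilde Y$ from the path of $Y$ by inserting one extra jump $e_a$. Insert it at time $t-1$ plus an independent exponential variable of rate $N$. Then $\widetilde Y^t=Y^t+e_a$ except with probability $e^{-N}$. The intensities of $\widetilde Y$ differ by $O(N)$ from the rates of the chain at the state $\widetilde Y$.

Restrict to $g$ with $\sup|\eta|\le1$, and stop each process when one of its block magnetizations leaves $[-\frac12,\frac12]$. Until then, all rates of the chain are $\Omega(M)$. Fact 3.1 on $[t-1,t]$ bounds the divergence between the stopped laws by $O(2^DN^2/M)$.

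By (11), the bound on $\eta$, and $|m|\le\frac18$, the restriction and the stopping matter with probability $\lesssim M^{-4/5}$. ∎

**Lemma 7.4.** *Let $t$ lie in epoch $q$. The law of the configuration at time $t$ is within total variation $\lesssim M^{-1/10}$ of a law $\nu(t,\phi_j(t),\xi_q)$, where the kernel $\nu$ does not depend on $j$.*

*Proof.* By Lemma 5.1, the pair has law exactly $\mu_{z,K}$, and it is independent of the blocks. Given the counts, the spins within the blocks are uniformly arranged. So it suffices to treat $Y^t$.

Let $\Upsilon$ be independent of everything else, with independent coordinates uniform on the real interval $[0,\lceil M^{2/5}\rceil]$. At time $t$, define
$$Y_a^\circ=\tfrac{n_a}2(1+m_a+\eta_a),\qquad\zeta'_a=\tfrac{n_a}2\zeta_a.$$
We make three comparisons.

1. By Lemma 7.3 and the triangle inequality,
$$\mathrm{TV}(Y^t,\lfloor Y^t+\Upsilon\rfloor)\lesssim M^{2/5}M^{-1/2}.$$
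2. Condition on everything except $\Upsilon$. Comparing two translates of a cube and using Lemma 7.2,
$$\mathrm{TV}(Y^t+\Upsilon,\ Y^\circ+\zeta'+\Upsilon)\le M^{-2/5}\sum_an_a\mathbb E|r_a|\lesssim M^{-1/10}.$$
3. Condition on $\zeta$, $\Upsilon$, and all Gaussian vectors except $g_q$. The $q$th term of (9) is $M^{-2/5}B[1]$ applied to a standard Gaussian vector. By Lemma 6.2, adding $\zeta$ shifts that vector by $\lesssim M^{2/5}|\zeta|$. Hence
$$\mathrm{TV}(Y^\circ+\zeta'+\Upsilon,\ Y^\circ+\Upsilon)\lesssim M^{2/5}M^{-1/2}.$$

So $Y^t$ is within $\lesssim M^{-1/10}$ of $\lfloor Y^\circ+\Upsilon\rfloor$. For either $j$, the vectors $e^{tS_j}g_{q'}$ in (9) are independent standard Gaussians. The functions $z,K,m,B[\psi_{q'}]$ are local and common to both hypotheses. The approximating law therefore depends only on $(t,\phi_j(t),\xi_q)$. Count vectors outside the feasible range may be assigned any fixed configuration. ∎

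**Proposition 7.5.** *For any $4L$-spaced algorithm with horizon $T$, the transcripts obtained from the two driven systems are within total variation $\lesssim M^{-1/10}$.*

*Proof.* Suppose the last observation was made at time $t'$, in epoch $q'$. Condition on the algorithm's randomness, the path up to $t'$, and all kicks and Gaussian vectors of index at most $q'+1$. This determines the next time $t$, whose epoch is $q\ge q'+4$. Hidden variables of larger index have not affected the path, and so they retain their original law.

By Lemma 7.1, we may restart from the ideal law at $t-L$, at a cost $\lesssim1/M$. The interval $[t-L,t]$ involves only Gaussian vectors of index at least $q-2$, which are fresh. Given also all the kicks, Lemma 7.4 therefore applies.

Now average over the fresh kicks. The kick $\xi_{q-1}$ makes $\phi_j(t)$ uniform modulo $2\pi$ and independent of $\xi_q$. Thus the next snapshot has conditional law within $\lesssim M^{-1/10}$ of
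$$\nu_t=\frac1{4\pi^2}\int_0^{2\pi}\!\!\int_0^{2\pi}\nu(t,\phi,\xi)\,d\phi\,d\xi,$$
which depends on neither $j$ nor the past. The initial snapshot has the same law under both hypotheses. Summing the errors over at most $T\lesssim1$ observations completes the proof. ∎

## 8 The Final Lower Bound

It remains to replace the time-dependent parameters by couplings to actual spins.

**Theorem 8.1.** *For every $\lambda>1$ there are $c,C>0$ such that the following holds for all large $D$. There are two distributions over Ising models of width at most $\lambda$ and initial configurations, on a common set of at most $e^{CD}$ sites, such that:*

1. *under the $j$th distribution $A_{12}=J_j$, and $J_2-J_1\ge c/D^2$;*
2. *for every $CD^3$-spaced algorithm with horizon $e^{cD}$, the two transcript laws are within total variation $e^{-D}$.*

*Proof.* Let $\mathcal G$ be the event that every $g_q$ has Euclidean norm at most $M^{1/5}$. By Markov's inequality, it fails with probability $\lesssim M^{-2/5}$. Off $\mathcal G$, use the model whose only nonzero coupling is $A_{12}=J_j$, with no fields. On $\mathcal G$, proceed as follows.

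**The inputs.** Let $\Psi(t)=\Theta(t/L+1)-\Theta((t-T)/L)$. It equals $1$ on $[0,T]$ and is supported on $[-L,T+L]$. Differentiating $\Psi f_a$ applies $V_j$ to its signal term, and $B\mapsto V_jB+BS_j$ to the rows in its noise terms. Each application costs one norm index and a factor of at most $3\theta$. For large $C_0$, Lemmas 6.1 and 6.2 give
$$|(\Psi f_a)^{(k)}|\le C\alpha^D(3\theta)^k,\qquad0\le k\le N.$$

Apply Lemma 4.2 with $H=M^2$, recalling that $T=\alpha^{-D/2}$ and $3\theta\le\omega/2$. For each block $a$ of depth $D$, we obtain weights with
$$\sum_s|w_{a,s}|=O(\alpha^{D/2}),\qquad\sup_{[0,T]}\Big|f_a(t)-\sum_sw_{a,s}\Gamma(t-s)\Big|\le1/M.\tag{12}$$

**The model.** Keep the couplings between the blocks, remove all time-dependent fields, and make the following additions.

- Set $A_{12}=J_j$.
- Couple site $i\in\{1,2\}$ to each spin of root $(i,j)$ with strength $1/(4M)$.
- For each grid point $s$, add a timer with delay $s$ and $n_0=H^{14}$ spins. Couple each of its spins to each spin of each depth-$D$ block $a$ with strength $w_{a,s}/n_0$.

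Start the pair and the blocks from the ideal law. The widths at the pair, the blocks and the timers are at most $\frac34+o(1)$, $W(1+\rho)+o(1)$ and $\beta+|h_*|+o(1)$, respectively. All are below $\lambda$. The number of sites is $e^{O(N)}$.

**The comparison.** As a reference process, run the driven system alongside independent, isolated timers. We bound the expected sum of squared differences between its local fields and those of the model, at any time in $[0,T]$.

- *The pair* contributes $\lesssim M^{-4/5}$, by (11), $m_{(i,j)}=4u_{i,j}$, and Proposition 5.2.
- *The roots* contribute $O(1/M)$, from their couplings to the pair.
- *The depth-$D$ blocks* contribute $\lesssim1/M$. They contain $\lesssim M$ spins, each with mean squared error $O(M^{-2})$ by (12) and Lemma 4.1.
- *The timers* contribute at most $n_0\sum_s\big(\sum_a|w_{a,s}|n_a/n_0\big)^2\lesssim M^2/n_0$.

Apply Fact 3.1 given $(\xi,g)$, average, and add the probability that $\mathcal G$ fails. The full trajectories of the model and the reference process are then within total variation $\lesssim M^{-2/5}$.

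The isolated timers are independent of $j$, $\xi$, $g$ and the driven system, so an algorithm can simulate them privately. By Proposition 7.5, the transcripts of any $4L$-spaced algorithm under the two hypotheses are within $\lesssim M^{-1/10}=2^{-C_0D/10}$. The implicit exponent does not depend on $C_0$, so a large $C_0$ makes this at most $e^{-D}$.

Finally, $L=O(D^3)$, and (4) gives $J_2-J_1=\frac32\tau\sigma^2v^2=\Omega(D^{-2})$. ∎

*Proof of Theorem 1.1.* Take $D=\lfloor c_1R\rfloor$. For small $c_1$, the constants of Theorem 8.1 satisfy $e^{CD}\le n$, $CD^3\le\Delta$ and $c/D^2>2\varepsilon$. Pad the models with isolated sites. An estimator with success probability $2/3$ would distinguish the two hypotheses with advantage at least $1/3>e^{-D}$. Its horizon must therefore exceed $e^{cD}$. ∎

## Appendix A: Upper Bounds

We prove Proposition 1.2 in the regression framework of [WSD19, GM24]. Constants depend on $\lambda$. The first lemma is a form of the anticoncentration estimate in [GMM25].

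**Lemma A.1.** *From any start, an affine function $f$ with coefficient $u_k$ on $x_k$ satisfies $\mathbb Ef(X^1)^2\ge cu_k^2$.*

*Proof.* Consider the two events that the clock of $k$ rings exactly once, with a mark below $-\tanh\lambda$ or above $\tanh\lambda$. They are disjoint, have equal constant probability, and force opposite spins.

Couple the two conditioned processes using the same ring time and the same remaining randomness. While they differ only at $k$, new disagreements arise at rate at most $\sum_i|A_{ik}|\le\lambda$. So with probability at least $e^{-\lambda}$, they differ exactly at $k$ at time $1$. The two values of $f^2$ then sum to at least $2u_k^2$. ∎

*Proof of Proposition 1.2.* Fix a site $i$, and let $\gamma=c'\varepsilon^2$. Take $m$ times $t_s\ge1$ at least one unit apart, and put $Z_s=(X^{t_s}_{-i},1)$. For labels $Y_s$ specified below, minimize
$$F(w)=\frac1m\sum_s\big(\log\cosh\langle w,Z_s\rangle-Y_s\langle w,Z_s\rangle\big)$$
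over the $\ell_1$-ball of radius $\lambda$. Let $w^*$ be the true parameters at $i$, and let $w^*+u$ be the minimizer.

Apply Azuma's inequality to the entries of $Z_sZ_s^T$, together with Lemma A.1. If $m\ge C\gamma^{-2}\log n$, then with probability at least $0.95$, for all $i$ and all sites $k\ne i$,
$$\frac1m\sum_s\langle u,Z_s\rangle^2\ge cu_k^2-4\lambda^2\gamma.$$
If also $\|\nabla F(w^*)\|_\infty\le\gamma$, Taylor's theorem gives
$$0\ge-2\lambda\gamma+\tfrac12\operatorname{sech}^2(\lambda)\,(cu_k^2-4\lambda^2\gamma),$$
and so $|u_k|\le\varepsilon$ for small $c'$. It remains to bound the gradient.

**From flips.** Let $t_s=2s$, let $\delta=\gamma/(4\lambda)\le1$, and take
$$Y_s=\frac{X_i^{t_s+\delta}-e^{-\delta}X_i^{t_s}}{1-e^{-\delta}}.$$
Given the past at $t_s$, the mean of $Y_s$ is a weighted average of the means of $\tanh\ell_i(X^{t_s+r})$ over $0\le r\le\delta$. It differs from $\tanh\ell_i(X^{t_s})$ by at most $2\lambda\delta=\gamma/2$. Since $|Y_s|=O(1/\gamma)$, Azuma's inequality bounds all the gradients with $m=O(\gamma^{-4}\log n)$.

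**From spaced snapshots.** Let $t_s=s\Delta$ and $Y_s=X_i^{t_s}$. Each gradient coordinate is an empirical average of a function $f$ with $|f|\le2$ and $\mathsf P_if=0$, where $\mathsf P_i=\mathbb E_\pi[\,\cdot\mid x_{-i}]$. We use the spectral method, as in [Lez01].

Work in $L^2(\pi)$, with semigroup $H_t$ and Dirichlet form $\mathcal E(\psi)=\sum_k\|\psi-\mathsf P_k\psi\|^2$. Let $\psi=H_{\Delta/2}\varphi$ with $\|\varphi\|=1$. Since $e^{-\Delta x}(1+x)\le1$ for $x\ge0$, we have $\|\psi\|^2+\mathcal E(\psi)\le1$. Also,
$$|\mathbb E_\pi f\psi^2|=\left|\mathbb E_\pi f\big(\psi^2-(\mathsf P_i\psi)^2\big)\right|\le4\sqrt{\mathcal E(\psi)}.$$
For $|a|\le\frac12$, it follows that
$$\mathbb E_\pi e^{af}\psi^2\le1-\mathcal E(\psi)+4|a|\sqrt{\mathcal E(\psi)}+4a^2\le1+8a^2.$$
Thus $H_{\Delta/2}e^{af}H_{\Delta/2}$ has norm at most $e^{8a^2}$. By Chernoff's bound, from stationarity the empirical average exceeds $\gamma$ in absolute value with probability at most $2e^{-m\gamma^2/32}$.

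A fixed initial configuration multiplies this bound by at most $1/\min_x\pi(x)=e^{O(n)}$. A union bound with $m=O(n/\gamma^2)$ completes the proof. ∎
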